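# A sharp hardness threshold for the fixation probability of Moran processes on weighted graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the birth-death (BD) and death-birth (DB) Moran processes in which the mutant has a constant birth fitness $r$ and a constant death fitness $d$. The population occupies a connected undirected graph with $N$ vertices and polynomially bounded integer weights. The fitnesses are either fixed or of the weak-selection form $1+\psi/N^a$.

For the BD process with $r$ strictly between $1$ and $d^2$, we prove that it is PSPACE-complete to tell whether a uniformly placed mutant fixes with probability at least $1-\varepsilon$ or at most $N^{-2}$. In this range, absorption can take $\exp(N^c)$ steps. Outside it, and for the DB process in all cases, the expected absorption time is polynomial, and fixation probabilities can be approximated efficiently with additive error.

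The main step shows that, in the hard range, constant fitnesses on a suitable graph reproduce arbitrary continuous frequency-dependent selection on subpopulations, to any prescribed accuracy. The construction uses edge weights, and hardness for unweighted graphs remains open.

## 1 Introduction

### 1.1 Background

The process of Moran (1958) describes two types competing in a population of constant size. Lieberman et al. (2005) placed it on a graph and showed that the graph can amplify or suppress selection. Determining the fixation probability from the graph has been a central problem ever since. Exact formulas exist for symmetric structures such as the star (Broom and Rychtář, 2008), but the general linear system has $2^N$ unknowns.

Approximation has been much more successful. When selection acts only on birth, the process on an undirected graph is absorbed in polynomial expected time, so simulation estimates the fixation probability efficiently. Díaz et al. (2014) proved this for BD updating and Durocher et al. (2022) for DB updating; see Brewster et al. (2025) for mixtures of the two. The first-order effect of weak selection is computable in polynomial time for very general structures (McAvoy and Allen, 2021). In the opposite direction, directed graphs can have exponential absorption times (Díaz et al., 2016). The closest hardness result is that of Ibsen-Jensen et al. (2015), who proved PSPACE-completeness when fitness is the payoff of a game played with neighbours.

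Kaveh et al. (2015) let selection act on both birth and death, and da Silva and Souza (2022) studied this model with frequency-dependent fitnesses $1+\psi_1/N$ and $1+\psi_2/N$. Their continuous approximation for the BD process on the star solves $f''+(2\psi_1-\psi_2)f'=0$. On the complete graph the coefficient is $\psi_1-\psi_2$ (Chalub and Souza, 2016). They used such approximations to separate amplification from suppression and proposed extending them to other simple structures. They also observed that distinct edge weights obstruct their method.

In this paper we determine when efficient approximation is possible on general weighted undirected graphs, for frequency-independent fitnesses. Our starting point is the mismatch between the two coefficients above: different structures trade birth against death at different rates. We show that one part of a graph can control the outcome of this trade in another part, and that any polynomially small effect can be amplified to order one. The population can then carry out any polynomial-space computation and report the answer by fixation or extinction.

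This works for BD updating whenever $r$ is strictly between $1$ and $d^2$, including under selection of order $1/N$. All remaining cases are tractable. The hardness result requires no game, no directed edge and no loop.

### 1.2 Outline

Section 2 defines the processes, states the dichotomy (Theorem 1) and proves its tractable part. Section 3 constructs graphs that reproduce frequency-dependent selection (Theorem 2). Section 4 encodes computations as fitness functions, and Section 5 deduces the hardness of the invasion probability. Section 6 discusses the scope of the results. The two longer proofs from Section 3 are in the appendices.

### 1.3 On the notation

Residents have type $0$ and mutants have type $1$. We write $\mathbf 0,\mathbf 1$ for constant vectors, and distances between vectors are in the maximum norm. The letters $c,C$ denote positive constants when they are not indices. For $\lambda>0$, the map

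$$\Phi_\lambda(u)=\frac{\lambda u}{\lambda u+1-u}$$

multiplies the odds of $u\in[0,1]$ by $\lambda$. We also put

$$\gamma_1=r/d,\qquad \gamma_0=d,\qquad \kappa=\gamma_1/\gamma_0=r/d^2 .$$

## 2 Evolutionary dynamics on weighted graphs

### 2.1 Preliminaries

A *graph* is connected, undirected and loopless. It has $N$ vertices and positive integer edge weights $w_{ij}$, whose sum is $|w|$. Weights are given in unary, so they are bounded by the length of the input. Rescaling all weights does not affect the dynamics.

Fix an integer $a\ge0$ and rationals $\psi_1,\psi_2$, both greater than $-1$ if $a=0$. Residents have both fitnesses equal to $1$, and mutants have

$$r=1+\psi_1N^{-a},\qquad d=1+\psi_2N^{-a}.$$

Thus $a=0$ is fixed selection and $a=1$ is the usual weak-selection regime. Throughout, $N$ is sufficiently large. The relevant trade-off condition is

$$r\text{ lies strictly between }1\text{ and }d^2. \tag{T}$$

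It either holds for all large $N$ or fails for all large $N$. For $a\geq1$, it means that $0<\psi_1\le2\psi_2$ or $2\psi_2<\psi_1<0$.

### 2.2 Birth-death and death-birth processes

In a configuration $x\in\{0,1\}^N$, let an offspring of $i$ replace its neighbour $j$ at rate

$$r^{x_i}\,\frac{w_{ij}d^{x_j}}{\sum_l w_{il}d^{x_l}}\quad\text{(BD)},\qquad\qquad d^{x_j}\,\frac{w_{ij}r^{x_i}}{\sum_l w_{jl}r^{x_l}}\quad\text{(DB)}. \tag{1}$$

The successive replacements are the steps of the usual discrete processes. The *invasion probability* $\rho(G)$ is the probability of reaching $\mathbf 1$ from one mutant at a uniformly chosen vertex.

**Theorem 1.** *Fix $a,\psi_1,\psi_2$ as above and $0<\varepsilon<1/2$.*

*(i) Suppose that (T) holds. It is PSPACE-complete to decide whether*

$$\rho^{BD}(G)\ge1-\varepsilon\qquad\text{or}\qquad\rho^{BD}(G)\le N^{-2},$$

*given that one of the two holds. Moreover, for some $c>0$ there are arbitrarily large graphs on which the BD process, started from a uniformly placed mutant, avoids absorption for $\exp(N^c)$ steps with probability at least $1-\varepsilon$.*

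*(ii) For the BD process when (T) fails, and for the DB process in all cases, the expected number of steps to absorption is $O(N^3|w|^3)$ from every configuration. Hence any fixation probability can be estimated with additive error $\delta$ by a randomized algorithm in time polynomial in $|w|$ and $1/\delta$.*

**Remark 1.** The well-mixed invasion probability is $(1-d/r)/(1-(d/r)^N)$, which lies between $1/N$ and $r/(r+d)$ when $r>d$. So, under (T), it is PSPACE-hard to decide whether a given graph amplifies or suppresses an advantageous mutant. Condition (T) also includes $r=d\ne1$, where the mutant is neutral in a well-mixed population.

### 2.3 The tractable cases

We adapt the potential method of Díaz et al. (2014) and Durocher et al. (2022).

*Proof of Theorem 1(ii).* For BD, let $w_i=\sum_lw_{il}$, $Z_i=\sum_lw_{il}d^{x_l}/w_i$ and $\Psi=\sum_ix_i/w_i$. An edge with $x_i=1$ and $x_j=0$ contributes

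$$\frac{w_{ij}}{w_iw_j}\Big(\frac r{Z_i}-\frac d{Z_j}\Big)$$

to the drift of $\Psi$. The number $dZ_i/Z_j$ lies between $1$ and $d^2$. So when (T) fails, $\Psi$ is a submartingale or a supermartingale.

For DB, let $\Psi=\sum_{\{i,j\}}w_{ij}\big(x_i+x_j+(r-1)x_ix_j\big)$. Changing $x_j$ changes $\Psi$ by $\pm\sum_lw_{jl}r^{x_l}$, which cancels the denominator in (1). Each edge joining different types therefore contributes $(r-d)w_{ij}$ to the drift, and the same conclusion holds.

Replacing $\Psi$ by $\Psi(\mathbf 1)-\Psi$ if necessary, we have a nonnegative submartingale. Before absorption, each step changes the configuration with probability at least $c/(N|w|)$. For BD, $\Psi\le N$ and its jumps have size at least $1/|w|$. For DB, $\Psi\le C|w|$ and its jumps have size at least $c$.

The expected increment of $\Psi^2$ is at least the expected squared jump, so optional stopping gives the time bound. Averaging independent simulations, truncated by Markov's inequality, gives the algorithm. ∎

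## 3 Frequency-dependent selection from constant fitnesses

From now on we consider the BD process and assume (T). Then $r$, $d$ and $1/\kappa$ all lie on the same side of $1$.

Fix a tolerance $\delta_0>0$ and a finite family $\mathcal G$ of continuous real functions, each defined on a unit cube. Let $n$ be large and $m\le\sqrt n$. For each $b\in\{1,\dots,m\}$, prescribe:

- a size $n_b\in\{n,n^2\}$;
- a speed $v_b\in\{1,n^{-10}\}$;
- a function $g_b(y)$, obtained by applying a member of $\mathcal G$ to some of the coordinates of $y\in[0,1]^m$.

**Theorem 2.** *Under (T), one can construct in time polynomial in $n$ a graph with weights $n^{O(1)}$, consisting of disjoint classes $V_b$ of $n_b$ vertices and $O(mn)$ further vertices, with the following property.*

*Start from any configuration, and let $y_b$ be the mutant frequency in $V_b$. Let $P_b^t$ be the probability that a further change of type occurs in $\bigcup_cV_c$ and that the first one turns a vertex of $V_b$ into type $t$.*

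*(i) If $y\in\{\mathbf 0,\mathbf 1\}$, then $\sum_{b,t}P_b^t\le n^{-10}$.*

*(ii) Otherwise there is $\Xi\ge c/m$, depending on the configuration, such that for $0<y_b<1$,*

$$c\le \frac{P_b^t}{\Xi\,v_b\,y_b(1-y_b)}\le C,\qquad\Big|\log\frac{P_b^1}{P_b^0}-g_b(y)\Big|\le\delta_0,$$

*while for $y_b=1-t$,*

$$c\,\Xi\,n^{-22}\le P_b^t\le C\,\Xi\,m\,n^{-20}.$$

Thus each class moves like a well-mixed population with relative fitness close to $e^{g_b(y)}$, even when $r$ and $d$ tend to $1$. We now give the construction. Its analysis is in Appendix B.

### 3.1 A tree that rewards birth fitness

The first component is related to the funnel of Lieberman et al. (2005). Take integers $p,\ell\ge2$ and a small $\omega>0$. The tree has levels $1,\dots,p+3$.

- Levels $p+1,p+2,p+3$ are single vertices forming a path.
- For $2\le j\le p+1$, each vertex of level $j$ has $\ell^j$ children in level $j-1$.
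- Edges between levels $j$ and $j+1$ have weight $\omega^{1-j}$.

One vertex of level $p$ is called the *inlet*. An additional vertex, the *core*, is joined with weight $1$ to every vertex of level $1$.

In the *frozen dynamics*, the core has type $1-t$ and reproduces according to (1), while the other vertices ignore their edges to the core. Define

$$\Pi(x)=\sum_{v\text{ in level }1,\ x_v=t}r^td^{1-t}\,d^{-x_{\operatorname{parent}(v)}} .$$

If the core edges are scaled by a small factor $\xi$, the true rate at which the core changes type is $\xi\,\Pi(x)(1+O(\xi))$.

Let $\beta(x)$ be the expected time integral of $\Pi$ in the frozen dynamics started from $x$. Let $\beta_t$ be its value when only the inlet has type $t$, and put $R=\beta_1/\beta_0$.

**Lemma 1.** *There are fixed $p,\ell$ and a fixed rational $\omega$ such that $\log R/\log d\ge8$ for all large $N$.*

The proof is in Appendix A. We fix such a tree.

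### 3.2 Decomposing the fitness functions

Let $\phi$ and $d_\infty$ be the limits of $\Phi_{r/d}$ and $d$ as $N\to\infty$. The map $\phi$ is a homeomorphism of $[0,1]$. For each $g\in\mathcal G$, we approximate $g-\log d_\infty$ uniformly within $\delta_0/2$ by a finite sum

$$\alpha_0+\sum_h\alpha_h\,\Phi_{\exp(s_h)}\Big(\sum_c\nu_{hc}\,\phi(y_c)\Big). \tag{2}$$

Here the coefficients are rational, $\alpha_h\ne0$, and each $\nu_h$ is a positive probability vector.

This is possible by a standard argument for ridge functions (Leshno et al., 1993). In the variables $u_c=\phi(y_c)$, the closed span of these functions contains $1/(1+\langle z,u\rangle)$ for every positive vector $z$. It also contains all derivatives with respect to $z$ and their limits as $z\to0$. These limits are nonzero multiples of all the monomials, so the Weierstrass theorem applies.

### 3.3 The graph

**Sites.** Each vertex is a *site* or a *follower*. Every site $i$ has a *base weight* $W_i$ and is of one of three kinds.

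- An *ordinary site* has a private *tail*. This consists of two followers $i',i''$, with edges $ii'$ of weight $W_i$ and $i'i''$ of a very large weight $\Lambda$.
- A *class site* is a vertex of some $V_b$. It has $W_i=1$, and all sites of $V_b$ share one tail. They are therefore the leaves of a star.
- A *tree site* is the core of a private copy of the tree. Its core edges are scaled to total weight $W_i$, and the other edges of the copy are scaled by a common factor given below. The base weight of the inlet is its weighted degree in the copy.

Tails play the role that self-loops play in the amplifiers of Pavlogiannis et al. (2018).

We say that $i$ *feeds* $j$ at rate $\alpha$ if they are joined by an edge of weight $\alpha W_i$. A set $S$ feeds $j$ at rate $\alpha$ if each of its members does so at rate $\alpha/|S|$. Every edge feeds in both directions, and prescribing both rates fixes the ratio $W_i/W_j$.

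**Time scales.** Let $k$ and then $C_1$ be large integer constants. Put

$$J=2k+5,\qquad\mu=n^{-C_1},\qquad\mu_j=\mu^{3^{J-j}}\ \ (0\le j\le J),\qquad\zeta=\mu_0^2 .$$

Every site receives a *stage* $j\in\{1,\dots,J\}$, and will change type on the time scale $\zeta^{-j}$.

**Towers.** A *tower* has a bounded number of ordinary sites called *hubs*, all of some stage $j_0$. It also has layers $L_1,\dots,L_k$ of $n+1$ sites each, where $L_l$ has stage $j_0+l$. The first layer consists of tree sites and the others of ordinary sites. A set of sites outside the tower, its *source*, plays the role of $L_{k+1}$.

A site of $L_l$, of stage $j$, is fed by $L_{l+1}$ at rate $\zeta^j\mu_j$. If $l\ge2$, it is also fed by $L_{l-1}$ at rate $\zeta^j$.

Each hub $h$ has a parameter $\theta_h>0$, with $\sum_h\theta_h=1$, and is of one of two kinds.

- A *plain hub* is fed by $L_1$ at rate $\zeta^{j_0}$, and feeds each site of $L_1$ at rate $\theta_h\zeta^{j_0+1}$.
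- A *tree hub* is fed by the set of inlets of $L_1$ at rate $\zeta^{j_0}$, and feeds each inlet at rate $\theta_h\mu_0/\beta_0$.

In each tree of $L_1$, the scale factor of the core edges is $\zeta^{j_0+1}/\mu_0$ times that of the other edges.

**Assembly.**

1. Class sites have stage $J$. Any two sites in distinct classes $V_b,V_c$ are joined with weight $\zeta^Jn^{-20}/(n_bn_c)$.
2. Each class feeds, at rate $\zeta$, an ordinary site of stage $1$ called its *representative*.
3. Each term $h$ in the sum (2) for each $g_b$ gets a *sensor*. This is a tower with $j_0=2$, one plain hub and one tree hub. Its source consists of representatives, that of $V_c$ supplying the share $\nu_{hc}$ of the feeding rate. Its top layer feeds, at rate $\zeta^{k+3}$, an ordinary site of stage $k+3$ called its *probe*.
4. Each class $V_b$ is the source of a *main tower* with $j_0=k+4$, whose top layer feeds each site of $V_b$ at rate $\zeta^Jv_b/n_b$. This tower has one uncontrolled hub of each kind. It also has one *controlled* hub for each term $h$ of (2), which is plain if $\alpha_h>0$ and a tree hub if $\alpha_h<0$.
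5. A controlled hub $h$ is joined, with weight $\eta_hW_h$, to the follower $i'$ of the corresponding probe $i$.

Give representatives, top layers of sensors, and probes the base weights $\zeta^{-J}$, $\zeta^{-2J}$ and $\zeta^{-3J}$, respectively. The feeding rates that we did not prescribe are then at most $\zeta^{J+1}$. The prescribed rates determine the remaining base weights successively down each tower. Finally, let $\Lambda$ be $\zeta^{-J-1}$ times the largest other weight.

The number of vertices does not depend on the weights. So $N\le n^3$, and with it $r$ and $d$, are known before the weights are chosen.

### 3.4 Tuning the towers

Appendix B shows that a tower is governed by the numbers

$$B_t=\sum_h\theta_hR_h^{\,t}S_{h,t},\qquad\lambda_1=\kappa^2\,\frac{B_1}{B_0},\qquad\lambda_{l+1}=\kappa^2\lambda_l^{\,n}. \tag{3}$$

Here $R_h=1$ for a plain hub and $R_h=R$ for a tree hub. For an uncontrolled hub, $S_{h,t}=1$. For a controlled hub whose probe is mutant for a fraction $u_h$ of the time,

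$$S_{h,t}=1-\eta_hd^{-t}\big(1+(d-1)u_h\big)+O(\eta_h^2). \tag{4}$$

The number $\lambda_l$ is the bias towards mutants in layer $l$. Each layer raises it to the power $n$, at the cost of only $O(n)$ vertices.

**Lemma 2.** *Let $k$ be large enough. Given constants $\alpha_0,\alpha_h$ whose signs match the kinds of the controlled hubs as above, one can choose $\theta_h$ and positive $\eta_h=o(1)$ so that, uniformly in $u_h\in[0,1]$,*

$$\log\lambda_{k+1}=\alpha_0+\sum_h\alpha_hu_h+o(1),\qquad n\log\lambda_l=O(1)\quad(l\le k).$$

*Proof.* The recursion in (3) has the fixed point $\lambda_*=\kappa^{-2/(n-1)}$, and

$$\log(\lambda_l/\lambda_*)=n^{l-1}\log(\lambda_1/\lambda_*).$$

Put $R_*=\lambda_*/\kappa^2$. Since $\log\lambda_*=O(1/n)$, it suffices to arrange

$$\log(B_1/B_0)=\log R_*+n^{-k}\Big(\alpha_0+\sum_h\alpha_hu_h+o(1)\Big). \tag{5}$$

By (T), $0<\log R_*/\log d\le5$. By Lemma 1, $\vartheta_*=(R_*-1)/(R-1)$ therefore lies in $(0,1)$. Divide a total $\vartheta_*+\Delta$ equally among the parameters $\theta_h$ of the tree hubs, and the rest equally among those of the plain hubs. Write $\theta_h^*$ for the values at $\Delta=0$. Expanding (3) and (4),

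$$\log\frac{B_1}{B_0}=\log R_*+\frac{R-1}{R_*}\Delta+\sum_h\eta_h\Gamma_h\big(1+(d-1)u_h\big)+O\Big(\Delta^2+\sum_h\eta_h^2\Big),$$

where $\Gamma_h=\theta_h^*\big(1-R_h/(dR_*)\big)$. The number $(d-1)\Gamma_h$ is positive for a plain hub. By Lemma 1 it is negative for a tree hub. We may thus take

$$\eta_h=\frac{n^{-k}\alpha_h}{(d-1)\Gamma_h}>0,\qquad\Delta=\frac{R_*}{R-1}\Big(n^{-k}\alpha_0-\sum_h\eta_h\Gamma_h\Big).$$

We have $|\log d|\ge cN^{-a}$ and $|\log\kappa|\ge cN^{-2a}$. Hence $|d-1|$, $|R-1|$, $\vartheta_*$, $1-\vartheta_*$ and $|\Gamma_h|$ are bounded below by a power of $n$ whose exponent depends only on $a$. It follows that $\eta_h$ and $\Delta$ are $O(n^{C_0-k})$, with $C_0$ depending only on $a$. For large $k$, all $\theta_h$ are positive and the error term is $o(n^{-k})$. This proves (5). ∎

We tune each main tower with the coefficients in (2). We tune the sensor of a term $h$ with $\alpha_0=s_h$ and no controlled hubs.

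Replacing $R_*$ in these choices by a nearest multiple of $n^{-2k}$ does not affect (5). The weights then take a bounded number of distinct values, each a rational with $O(\log n)$ bits. Clearing denominators gives integer weights $n^{O(1)}$, computable in polynomial time.

## 4 Fitness functions given by Boolean networks

A Boolean network has a state $\xi\in\{0,1\}^m$ and a rule $f_b(\xi)\in\{0,1\}$ for each variable. Variable $b$ is *excited* if $f_b(\xi)\ne\xi_b$. We use networks whose behaviour does not depend on the speed of their components, as in the asynchronous circuits of Muller and Bartky (1959).

**Lemma 3.** *Fix a deterministic polynomial-space machine that always halts. From an input one can compute, in polynomial time, a Boolean network in which each rule involves at most $12$ variables, counting its own. The network has two distinguished variables $I,Z$, and there is a sequence of states $\mathbf 0=\xi^0,\xi^1,\dots,\xi^D$ such that:*

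*(a) For $j<D$, exactly one variable $b_j$ is excited at $\xi^j$. Flipping it gives $\xi^{j+1}$, where it is not excited.*

*(b) We have $b_0=I$, $b_{D-1}=Z$, and $\xi^j\notin\{\mathbf 0,\mathbf 1\}$ for $0<j<D$.*

*(c) We have $\xi^D=\mathbf 1$ if the machine accepts and $\xi^D=\mathbf 0$ otherwise.*

*(d) $D$ is at least the running time of the machine and at most $2^m$.*

*Proof.* Encode configurations of the machine so that the initial one is the zero vector. Take a polynomial-size circuit that computes the next configuration and leaves halting configurations unchanged. Evaluate its gates in order, and then copy the outputs to the inputs.

This gives a cyclic program with lines $X_l:=\mathrm{op}_l(X)$, $1\le l\le q$, where $\mathrm{op}_l$ reads at most two bits, both different from $X_l$. Include two bits $X_{\rm halt},X_{\rm acc}$, other than $X_1$, that record after each sweep whether the machine has halted and whether it has accepted.

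Add clock bits $T_1,\dots,T_q$. Line $1$ is *active* if $T_1=T_q$, and line $l\ge2$ is active if $T_l\ne T_{l-1}$. *Running the program* means the following: when line $l$ is active, $X_l$ is excited if $X_l\ne\mathrm{op}_l(X)$, and otherwise $T_l$ is excited. Starting from zero, exactly one line is active at a time, the lines are executed cyclically, and each sweep complements the clock.

Finally add three mode bits $(I,Z,A)$, with the following rules.

| Mode | What is excited |
|---|---|
| $000$ | $I$. |
| $100$ | If $X_{\rm halt}=1$ and $T_1=T_q=1-X_{\rm acc}$, then $A$ when $X_{\rm acc}=1$ and $Z$ when $X_{\rm acc}=0$. Otherwise run the program. |
| $101$ | If $T_1=T_q=1$, then $Z$. Otherwise run the program with every $\mathrm{op}_l$ replaced by $1$. |
| $110$ | If $T_1=T_q=0$, then $I$. Otherwise run the program with every $\mathrm{op}_l$ replaced by $0$. |
| $010$ | $Z$. |
| other | Nothing. |

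The machine is simulated in mode $100$. This mode ends when the machine has halted and all clock bits are opposite to the answer. One more sweep sets every memory and clock bit to the answer, and the mode bits follow, with $Z$ last.

A rule involves at most the three mode bits, the bits $T_1,T_q,X_{\rm halt},X_{\rm acc},T_{l-1},T_l,X_l$, and the two inputs of $\mathrm{op}_l$. The sequence is deterministic and terminates, so $\xi^0,\dots,\xi^{D-1}$ are distinct. ∎

We now turn the rules into continuous functions. Put $\delta=1/10$, and consider only the coordinates involved in $f_b$, including $y_b$. Say that $b$ is *driven to $t$* at $y$ if one of the following holds.

- **Push.** The coordinates other than $y_b$ are within $\delta/2$ of a Boolean vector at which $f_b=t$ for both values of $\xi_b$.
- **Hold.** We have $|y_b-t|\le2\delta$. In addition, either $y$ is within $2\delta$ of a Boolean vector at which $f_b=t$, or some coordinate other than $y_b$ lies in $[\delta,1-\delta]$.

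The sets where $b$ is driven to $0$ and to $1$ are compact and disjoint. Indeed, opposite pushes are incompatible, and so are opposite holds. A push to $1-t$ excludes both alternatives in a hold at $t$.

Choose a continuous $g_b$ equal to $(2t-1)\big(1+\log(2/\varepsilon)\big)$ wherever $b$ is driven to $t$. There are finitely many rules on at most $12$ variables, so a fixed finite family $\mathcal G$ suffices.

## 5 Invasion probability

*Proof of Theorem 1(i).* The BD process can be simulated exactly in polynomial space. A language accepted with probability threshold $1/2$ by a probabilistic polynomial-space machine, with no time bound, lies in PSPACE (Borodin et al., 1983). This gives membership.

For hardness, take the network of Lemma 3, padding the program so that $m$ is large. Apply Theorem 2 to the functions $g_b$ of Section 4, with

$$\delta_0=1,\qquad n=m^2,\qquad n_I=n^2,\qquad v_Z=n^{-10},$$

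and with all other sizes equal to $n$ and all other speeds equal to $1$. Then $N=(1+o(1))n^2$, so the initial mutant lies in $V_I$ with probability $1-o(1)$.

### 5.1 Estimates for a single class

Call a change of type in a class a *move*. A class is *mixed* if $0<y_b<1$, and a move in an unmixed class is a *seeding*. The bounds of Theorem 2 hold from every configuration, and hence conditionally on the past. As long as $y\notin\{\mathbf 0,\mathbf 1\}$, they give two facts.

**(F1)** If some class is mixed, the next move is a seeding with probability $O(n^{-7})$. If some class other than $Z$ is mixed, the next move occurs in $Z$ with probability $O(n^{-7})$.

**(F2)** Suppose $b$ is driven to $t$ and has $K>0$ vertices of the other type. The next move decreases $K$ with probability at least $n^{-23}$. The probability that it increases $K$ is at most $\varepsilon/2$ times the probability that it decreases $K$.

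By (F2), the expected number of moves until $K=0$, or until the class ceases to be driven, is at most $2n^{25}$.

Say that a *slip* occurs if $K$ rises by $\delta n_b/4$ during a period in which $b$ is driven to $t$. In such a period, $2^K$ is a supermartingale while $K>0$. Let $T=2^mn^{31}$. A union bound over classes and starting times shows that a slip occurs in the first $T$ moves with probability

$$O\big(mT2^{-\delta n/4}\big)=O(n^{-5}).$$

We stop the analysis at the first slip. The expected number of moves in the three parts below is $O(2^mmn^{25})$, so it exceeds $T$ with probability $O(n^{-5})$.

### 5.2 Following the computation

**The start.** If the initial mutant is outside the classes, then $y=\mathbf 0$. Suppose that it is in $V_b$. Until a seeding occurs, only this class moves.

If $b\ne I$, the class is held at $0$ and returns there. If $b=I$, it is pushed to $1$ and reaches $y_I=0$ or $y_I=1$. The first outcome has probability at most $\varepsilon/2$, by (F2) and the gambler's ruin bound. In both cases the expected number of moves is $O(n^2)$, so by (F1) a seeding intervenes with probability $O(n^{-5})$. Outside these exceptional events, we arrive at $y=\mathbf 0$ or at $y=\xi^1$.

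**The run.** Suppose we arrive at $\xi^1$. For $1\le j\le D-2$, let phase $j$ last until $y_{b_j}$ comes within $\delta$ of $\xi^{j+1}_{b_j}$. Let phase $D-1$ last until $y_Z$ comes within $1/2$ of $\xi^D_Z$.

We claim that during phase $j$, every class $b\ne b_j$ is within $2\delta$ of $\xi^j_b$ and is held there. Suppose that the distance bounds hold at some moment. The coordinate $y_{b_j}$ is either within $\delta$ of $\xi^j_{b_j}$ or in $[\delta,1-\delta]$. Since $f_b(\xi^j)=\xi^j_b$, the hold condition applies to $b$ in either case, whether or not $f_b$ involves $b_j$. Each class begins a period of being held at distance at most $\delta$. Without a slip, its distance stays below $5\delta/4$. The claim follows by induction on moves.

By Lemma 3(b), the claim also ensures that $y\notin\{\mathbf 0,\mathbf 1\}$ during these phases.

In phase $j$, each class $b\ne b_j$ reaches $\xi^j_b$ exactly within $2n^{25}$ expected moves, unless the phase ends first. It then stays within $\delta/4$ of that value. Once all these classes have done so, $b_j$ is pushed to its new value, by Lemma 3(a). Each phase therefore takes at most $2mn^{25}$ expected moves.

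**The end.** After phase $D-1$, the frequency $y_Z$ is within $1/n$ of $1/2$, and every other class is held at its value in $\xi^D$. As long as there is no seeding and no move in $Z$, the total number of vertices of the wrong type in those classes has a negative drift of constant size. It vanishes after $O(n^2)$ expected moves.

The class $Z$ is then the only mixed class, and it is pushed to $\xi^D_Z$ in $O(n)$ expected moves. By (F1), this sequence is interrupted with probability $O(n^{-5})$.

**Conclusion.** Once $y\in\{\mathbf 0,\mathbf 1\}$, Theorem 2(i) shows that the corresponding type fixes with probability at least $1-n^{-10}$. If the machine rejects, we get $\rho^{BD}=O(n^{-5})\le N^{-2}$. If it accepts, we get $\rho^{BD}\ge1-\varepsilon/2-o(1)\ge1-\varepsilon$.

For the absorption time, use a machine that counts to $2^u$ on inputs of length $u$. Then $N$ is polynomial in $u$ and $D\ge2^u$. With probability at least $1-\varepsilon$, the process passes through all the phases before absorption. ∎

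## 6 Discussion

Theorem 1 limits how far continuous approximations can be extended. Under (T), unless $\mathrm{PSPACE}=\mathrm{BPP}$, no polynomial-time method approximates the BD invasion probability on all weighted graphs within a fixed additive error below $1/2$. This holds under selection of order $1/N$, or of any fixed negative integer power of $N$. Outside (T), and for DB updating, simulation suffices.

Two mechanisms produce the hardness. First, under BD updating the death fitness of one neighbour changes the rate at which a parent replaces its other neighbours. This lets one subpopulation influence another while exchanging almost no individuals with it. Foo et al. (2022) noted a related fact, that selection on the death step makes the BD process non-additive. Second, towers amplify a small bias by $n^k$ using only $O(kn)$ vertices.

The weights in our construction are polynomial in $N$, but the degree of the polynomial is very large. We have not proved hardness for unweighted graphs or for graphs of bounded degree. Theorem 1(ii) applies to both families, and it remains open how much of the region (T) is hard for them.

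## Appendix A. Proof of Lemma 1

Call vertices of type $t$ *invaders*, and call the tree *clean* if it has none. A birth from level $j$ to level $j-1$, for $2\le j\le p+2$, is *backward*. Backward births have total rate $O(\omega)$.

The rates of the frozen dynamics are rational in $(\omega,r,d)$ and regular at $\omega=0$. At $\omega=0$, each vertex below the top sends all its offspring to its parent, and the tree still becomes clean almost surely. So the linear system defining $\beta(x)$ is invertible there, and $\beta(x)$ is analytic near $\omega=0$.

If there are no invaders below level $j\le p+1$, then

$$\beta(x)=O(\omega^{j-1}). \tag{6}$$

This follows by induction on $j$. For $j\ge2$, $\Pi$ vanishes until level $j-1$ is invaded, and this happens before the tree is clean with probability $O(\omega)$.

Now suppose that a vertex $v$ of level $j\le p$ is an invader, and that all other invaders lie on the path from $v$ to the top. Follow the process until $v$ is replaced or a backward birth occurs. By (6), all outcomes contribute $O(\omega^j)$ to the subsequent integral of $\Pi$, except a birth from $v$ onto one of its children. That birth reproduces the same situation one level lower. Hence the leading term of $\beta_t$ is a product over levels, which we compute at $\omega=0$.

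Let $M$ be the number of vertices in level $1$. The vertex $v$ is replaced at rate

$$e_j=\ell^jr^{1-t}\quad(j\ge2),\qquad e_1=\frac{r^{1-t}d^t}{(M-1)d^{1-t}+d^t}.$$

Meanwhile its parent follows a two-state chain. It is invaded at rate $r^t$ and restored at rate $(\ell^{j+1}-1)r^{1-t}$, and it starts as an invader exactly when $j<p$. The expected time during which both $v$ and its parent are invaders is therefore $\pi_j/e_j$, where

$$\pi_j=\frac{e_j1_{\{j<p\}}+r^t}{e_j+r^t+(\ell^{j+1}-1)r^{1-t}} .$$

For $j\ge2$, the vertex $v$ invades its children at total rate $\omega\ell^jr^td^{1-t}d^{-x_{\operatorname{parent}(v)}}+O(\omega^2)$. For $j=1$, it contributes its own term to $\Pi$. Multiplying over levels gives

$$\lim_{\omega\to0}\omega^{1-p}\beta_t=r^{(2t-1)p}\big((M-1)d^{1-2t}+1\big)\prod_{j=1}^p\big(1-\pi_j+\pi_jd^{1-2t}\big).$$

By analyticity, the first derivatives in $(r,d)$ also converge, locally uniformly. As $\ell\to\infty$, we have $M\to\infty$, and each $\pi_j$ tends to $0$ together with its first derivatives. So, letting $\omega\to0$ and then $\ell\to\infty$,

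$$\log R\longrightarrow2p\log r-2\log d\qquad\text{locally in }C^1.$$

If $a=0$, then $\log r/\log d$ is a positive constant by (T). Choosing $p$, $\ell$ and $\omega$ in that order proves the lemma.

If $a\ge1$, note that $R=1$ at $r=d=1$, by symmetry between the types. The limit of $\log R/\log d$ as $N\to\infty$ is therefore a ratio of directional derivatives at $(1,1)$. It can be made arbitrarily close to $2p\psi_1/\psi_2-2$, and $\psi_1/\psi_2>0$ by (T). ∎

## Appendix B. Proof of Theorem 2

We average out one time scale after another using Poisson equations, in the spirit of Kurtz (1992). The notation $\tilde O(\cdot)$ hides a factor $n^C$ whose exponent does not depend on $C_1$.

### B.1 Time averages

Start the continuous-time process from a non-absorbing configuration with class frequencies $y$. Let $\sigma$ be the first time at which a class site changes type or the process is absorbed. Put

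$$\mathcal T=\mathbb E\sigma,\qquad\langle F\rangle=\mathcal T^{-1}\,\mathbb E\int_0^\sigma F(x(s))\,ds .$$

Then $P_b^t$ is $\mathcal T$ times the average of the corresponding rate.

Class sites change type at total rate $\tilde O(\zeta^J)$. So if $\mathcal T<\mu_0\zeta^{-J}$, then $\sum P_b^t=\tilde O(\mu_0)$. This proves (i) in that case, and it cannot happen in (ii), where the sum is $1$. We may therefore assume $\mathcal T\ge\mu_0\zeta^{-J}$. For the generator $\mathcal L$ and any function $F$, Dynkin's formula gives

$$|\langle\mathcal LF\rangle|\le2\|F\|_\infty\,\zeta^J/\mu_0 . \tag{7}$$

In every configuration, sites change type at total rate $\tilde O(\mu_0^2)$. For $j\ge1$, sites of stage greater than $j$ do so at total rate $\tilde O(\zeta^j\mu_0)$.

Write $F\approx_jF'$ if $\langle(F-F')H\rangle=\tilde O(\mu_j)$, uniformly over functions $|H|\le1$ of the sites of stage greater than $j$. This relation implies $\approx_{j+1}$. It is preserved by sums of $\tilde O(1)$ terms, and by multiplication by functions of those sites that have size $\tilde O(1)$.

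**Lemma 4.** *Let $1\le j<J$, and let $K$ count the mutants in a set of sites of stage $j$. Suppose that the rates of increase and decrease of $K$, divided by $\zeta^j$, are $\approx_{j-1}$ to the rates of a birth-death generator $Q$ determined by the sites of stage greater than $j$. Suppose also that under $Q$ some state is reached from everywhere in expected time $\tilde O(1/\mu_j)$. Then $K\approx_j\bar K$, where $\bar K$ is the stationary mean under $Q$.*

*Proof.* Let $\Upsilon$ be the expected integral of $K-\bar K$ under $Q$ until that state is reached. Then $Q\Upsilon=\bar K-K$ and $\|\Upsilon\|_\infty=\tilde O(1/\mu_j)$. For a test function $H$, separate the jumps of $K$ from the jumps at later stages to get

$$\zeta^{-j}\langle\mathcal L(H\Upsilon)\rangle=\langle H(\bar K-K)\rangle+\tilde O(\mu_{j-1}/\mu_j).$$

The left side is $\tilde O(\mu_0/\mu_j)$ by (7), and $\mu_0\le\mu_{j-1}=\mu_j^3$. ∎

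The same proof works at $j=0$ for any bounded function of a bounded group of followers. It requires that their jump rates be within $\tilde O(\mu_0)$ of those of a chain determined by the sites, and that some state of this chain be reached in expected time $O(1)$.

### B.2 The followers

The feeding edges at a vertex have total weight $\tilde O(\mu_0)$ relative to its base weight. Births from tails onto sites, and births in the feeding directions that we did not prescribe, have total rate $\tilde O(\zeta^{J+1})$. These effects are absorbed in the errors at every stage.

**Tails.** We apply the $j=0$ version of Lemma 4 in three cases.

- For an ordinary site other than a probe or a controlled hub, the tail is absorbed in the type of the site.
- For the tail of $V_b$, the stationary mean $\chi_b$ of $d^{-x_{i'}}$ is determined by $y_b$ and lies between $1$ and $1/d$.
- For a controlled hub $h$ and its probe $i$, consider the two tails together. In the stationary law, the tail of $h$ agrees with $h$. The tail of $i$ agrees with $i$ except with probability $O(\eta_h)$, and always does so if $x_h=x_i$.

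In the last case, suppose $x_h=t$. The stationary mean of $(1+\eta_hd^{x_{i'}-t})^{-1}$ is then a number

$$S_h(t,x_i)=1-\eta_hd^{x_i-t}+O(\eta_h^2). \tag{8}$$

For uncontrolled hubs put $S_h=1$.

**Trees.** Let $1-t$ be the type of a tree site, and let $E$ be the indicator that its tree is not clean. The internal rates of the tree equal those of the frozen dynamics up to a factor $1+\tilde O(\mu_0)$. Hubs replace the inlet at rate $O(\mu_0)$. Applying (7) to the expected cleaning time of the frozen dynamics gives $\langle E\rangle=\tilde O(\mu_0)$.

We can now read the conversion rates off (1). A vertex of type $t$ that feeds a vertex of the other type at rate $\alpha$ converts it at rate $\alpha F$, where

$$F\approx_0\begin{cases}\gamma_t\,d^t\chi_b&\text{if it is a site of }V_b,\\ \gamma_t\,S_h&\text{if it is a hub }h,\\ \gamma_t&\text{if it is any other site or an inlet.}\end{cases} \tag{9}$$

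Here both sides are understood to carry the indicator of the two types, and the type of an inlet may be replaced by that of its core.

Let $\mathcal R$ be the rate at which hubs convert a given inlet to type $t$. For any function $|H|\le1$ of the sites, the definition of $\beta$ gives

$$\mathcal L(H\beta)=H(\beta_t\mathcal R-\Pi)+\tilde O(\mu_0)E+\tilde O(\mu_0^2).$$

Averaging, and using (7) and (9), we obtain

$$\Pi/\mu_0\approx_0\sum_{\text{tree hubs }h}\theta_hR^t\gamma_tS_h\,1_{\{x_h=t\}} .$$

The relative scale of the core edges is $\zeta^{j_0+1}/\mu_0$. So a tree hub acts on $L_1$ as a plain hub would, except that conversions to type $t$ are multiplied by $R^t$.

### B.3 The sites

We apply Lemma 4 in increasing order of stage.

By (9), the representative of $V_b$ is a two-state chain with rates $\chi_bry_b$ and $\chi_bd(1-y_b)$. Its type is therefore $\approx_1\Phi_{r/d}(y_b)$.

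In a tower, write $Y_l$ for the mutant frequency in $L_l$. Each hub has rates $\gamma_1Y_1$ and $\gamma_0(1-Y_1)$, so $x_h\approx_{j_0}\Phi_\kappa(Y_1)$.

The probes of a main tower have an earlier stage than its hubs. When we reach that tower, they have already been averaged to constants $u_h$ determined by $y$ (see (12) below). This replaces $S_h(t,x_i)$ by

$$S_{h,t}=u_hS_h(t,1)+(1-u_h)S_h(t,0),$$

which satisfies (4) by (8).

Now let $K=(n+1)Y_l$, and let $j$ be the stage of $L_l$. We show by induction on $l$ that its averaged rates, divided by $\zeta^j$, are

$$Q^+(K)=(n+1-K)\,\gamma_1(z_1+\mu_jU_1),\qquad Q^-(K)=K\,\gamma_0(z_0+\mu_jU_0). \tag{10}$$

The terms $z_t$ come from below. For $l=1$ the hubs give

$$z_1=B_1\Phi_\kappa(Y_1),\qquad z_0=B_0\big(1-\Phi_\kappa(Y_1)\big).$$

For $l\ge2$ the induction gives $z_1=1-z_0=\Phi_{\kappa\lambda_{l-1}^n}(Y_l)$.

The terms $U_t$ come from above. By (9) they are:

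- $U_1=1-U_0=Y_{l+1}$, if $l<k$;
- $U_1=1-U_0=\sum_c\nu_{hc}\Phi_{r/d}(y_c)$, at the top of a sensor;
- $U_1=d\chi_by_b$ and $U_0=\chi_b(1-y_b)$, at the top of a main tower.

In each case $U_0+U_1$ is bounded above and away from zero.

The chain (10) is a population with rare immigration, as in Slatkin (1981). For $1\le K\le n$, both rates are at least $c$, and by (3),

$$Q^+(K)/Q^-(K)=\lambda_l\big(1+\tilde O(\mu_j)\big).$$

By Lemma 2, $n\log\lambda_l=O(1)$. So an excursion from either end lasts $\tilde O(1)$ in expectation and reaches the other end with probability at least $c/n$. Both ends are left at rate $\tilde O(\mu_j)$, and at least one is left at rate at least $c\mu_j$. Hence the hitting-time hypothesis of Lemma 4 holds, and the stationary law $\pi$ gives mass $\tilde O(\mu_j)$ to the interior. Detailed balance gives

$$\pi(n+1)\,\gamma_0U_0=\pi(0)\,\gamma_1U_1\,\lambda_l^n\big(1+\tilde O(\mu_j)\big).$$

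Therefore

$$Y_l\approx_j\Phi_{\kappa\lambda_l^n}\Big(\frac{U_1}{U_0+U_1}\Big), \tag{11}$$

which yields (10) for the next layer.

A probe is a two-state chain fed by the top layer of its sensor, so its odds gain one more factor $\kappa$. Its type is thus $\approx_{k+3}$ to

$$u_h=\Phi_{\lambda_{k+1}}\Big(\sum_c\nu_{hc}\Phi_{r/d}(y_c)\Big),\qquad\text{where }\log\lambda_{k+1}=s_h+o(1). \tag{12}$$

This converges uniformly in $y$ to the function multiplying $\alpha_h$ in (2). By Lemma 2, the main tower of $V_b$ therefore satisfies

$$|\log(d\lambda_{k+1})-g_b(y)|\le\delta_0/2+o(1). \tag{13}$$

### B.4 Conclusion

Choose $C_1$ so large that all terms $\tilde O(\mu)$ are at most $n^{-30}$.

Suppose $y=\mathbf 0$. The representatives and all top layers then have average mutant frequency $\tilde O(\mu)$. By (11), $\langle Y_l\rangle\le C\langle Y_{l+1}\rangle+\tilde O(\mu)$, so the same holds for every layer, and then for hubs and probes. By Section B.2 it also holds for the followers. The average number of mutants in the whole graph is thus less than $1$. This is impossible, since a mutant is present at all times before $\sigma$. So we must have $\mathcal T<\mu_0\zeta^{-J}$, where (i) was already proved. The case $y=\mathbf 1$ is the same with the types exchanged.

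For (ii), put $\Xi=\mathcal T\zeta^J$. Let $z_b=\Phi_{d\kappa\lambda_k^n}(y_b)$, with $\lambda_k$ taken from the main tower of $V_b$. By (9) and (11),

$$P_b^1=\Xi\Big[\gamma_1(1-y_b)\Big(v_bz_b+n^{-20}\sum_{c\ne b}d\chi_cy_c\Big)+O(n^{-30})\Big],$$

$$P_b^0=\Xi\Big[\gamma_0\,y_b\Big(v_b(1-z_b)+n^{-20}\sum_{c\ne b}\chi_c(1-y_c)\Big)+O(n^{-30})\Big].$$

These probabilities sum to $1$ over $b$ and $t$, so $\Xi\ge c/m$.

If $0<y_b<1$, the terms containing $v_b$ have order $v_by_b(1-y_b)\ge cn^{-12}$ and dominate the others. Their ratio is $d\kappa^2\lambda_k^n=d\lambda_{k+1}$, so (13) gives the required estimate.

If $y_b=1-t$, those terms vanish. Since $y\notin\{\mathbf 0,\mathbf 1\}$, some other class contains type $t$ at frequency at least $n^{-2}$. This gives the remaining two bounds. ∎
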